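# The Worst-Case Gain from Management in a Multi-Cell Groundwater Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gisser and Sánchez observed that optimal management of an aquifer can be worth almost no more than unregulated pumping. We determine how large the difference can be. Our discrete-time model has many cells joined by Darcy flow, bounded random recharge, heterogeneous users whose demand curves have bounded slope, and the pumping cost of Huh, Krishnamurthy and Weber with a Lipschitz integrand. Under a mild bound on demand slope relative to storage, we prove that (a) competitive pumping loses at most a fraction $(G/(1+G))^2$ of the optimal surplus, where $G$ is the spectral radius of an explicit matrix. For every aquifer with linear flow and cost, this is exactly the worst case. For such aquifers we also prove that (b) each pattern of ownership has a unique open-loop equilibrium, and a merger of owners weakly raises the water table in every cell and period, and (c) every such equilibrium obeys the bound in (a). Finally, (d) we bound the distance between competitive payoffs and those of any subgame-perfect equilibrium among separately owned wells.

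## 1 Introduction

This paper asks how much can be gained by managing an aquifer that is shared by many users. Gisser and Sánchez [9] solved a deterministic single-cell model with linear demand, and found the gain to be negligible when storage is large. This *Gisser–Sánchez effect* has been debated ever since; see the survey [13]. It has been tested against nonlinear demand [2], growing demand [4], strategic behavior [14, 16, 17] and spatial hydrology [3, 5, 10]. The findings vary widely: [10] reports a gain of 27% in a 246-cell model of Kern County. These estimates rest on particular functional forms or on simulation. To our knowledge, no sharp bound covering general demand, recharge and geometry has been given.

Let $C(x,w)$ be the cost of lowering the water level from $x$ to $x-w$. Huh, Krishnamurthy and Weber [11] proposed replacing the traditional form

$$C(x,w)=c(x)w \tag{1}$$

by

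$$C(x,w)=\int_{x-w}^{x}\gamma(z)\,dz, \tag{2}$$

and obtained concavity and monotonicity results for one manager of one cell. We show that (2) also leads to exact results for many users of many cells. They are expressed through one dimensionless number $G$, defined in (5). For a closed single cell and a small interest rate,

$$G\approx\frac{2\times(\text{slope of demand})\times(\text{cost per unit volume per unit lift})}{(\text{storage per unit head})\times(\text{interest rate})}.$$

Call the aquifer *linear* if its flow is linear and $\gamma$ is affine with the same slope in all cells. Under the assumptions of Section 2, we establish the following.

- **Property** (a): competitive pumping loses at most a fraction $(G/(1+G))^2$ of the optimal surplus. For each linear aquifer, this is the exact worst case over horizons and demands with the given slope bounds.
- **Property** (b): in a linear aquifer, each pattern of ownership has a unique open-loop equilibrium. A merger weakly raises the water table in every cell and period, almost surely.
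- **Property** (c): each of these equilibria obeys the bound in (a). If $N$ owners hold all the wells, it also retains at least $1/N$ of the optimal surplus, and $1/N$ is best possible.
- **Property** (d): if wells are separately owned, the payoffs in every subgame-perfect equilibrium lie within an explicit distance of the competitive payoffs. This distance depends on the pumping capacities.

Dynamic programming is not used, since with many cells and nonlinear $\gamma$ we have no concavity to work with. Instead we build on the observation in [11] that (2) is a difference of potentials. It yields an energy inequality for the response of the aquifer to pumping, from which (a) and (c) follow. Property (b) comes from writing the equilibrium conditions as an order-preserving contraction.

## 2 Model

Periods are indexed by $t=1,\dots,T$, where $T\le\infty$. The discount factor is $\delta\in(0,1)$, and $a=\sqrt\delta$. There are $n$ cells, and cell $i$ stores a volume $s_i>0$ per unit of head (water level). We put $\langle u,v\rangle=\sum_i s_iu_iv_i$. Inequalities, positive parts and absolute values of vectors are taken coordinatewise.

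Randomness comes from an exogenous process, the *weather*, which is given by transition probabilities and need not be stationary or Markov. We write $E_t$ for expectation given the weather known at the start of period $t$.

There are finitely many wells. Well $j$ lies in cell $i(j)$, and $j\in i$ means $i(j)=i$. A *plan* $w$ specifies volumes $w_{t,j}\in[0,\bar w_j]$ adapted to the weather. Starting from a given $x_1$, the heads before and after pumping satisfy

$$y_t=x_t-W_t,\qquad x_{t+1}=F_t(y_t),\qquad\text{where } W_{t,i}=\frac1{s_i}\sum_{j\in i}w_{t,j}.$$

**Flow.** The random map $F_t$ is known by period $t+1$, and $F_t(0)$ is uniformly bounded. We assume that

$$F_t(y)-F_t(y')\le A(y-y')^+\quad\text{for all }y,y'. \tag{3}$$

Here $A$ has nonnegative entries and row sums at most 1, and is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$. The one-period transition matrix of linear Darcy flow, with or without leakage, has these properties. Condition (3) makes $F_t$ nondecreasing. It holds for $Ay+R_t$, where $R_t$ is recharge, and also when water above a fixed level is lost by overflow. The dynamics of [11] are the case $n=1$, $F_t(y)=y+R_t$.

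**Cost.** Each $\gamma_i$ is nonincreasing and Lipschitz, and we choose the unit of money so that all the Lipschitz constants are at most 1. Convexity is not required. The wells of a cell share the cost (2) in proportion to their pumping. Thus each pays the *unit cost* $p_{t,i}=P_i(x_{t,i},y_{t,i})$, where

$$P_i(x,y)=\int_0^1\gamma_i\big((1-u)x+uy\big)\,du .$$

This function is nonincreasing and $\frac12$-Lipschitz in each argument. The aquifer is *linear* if $\gamma_i(z)=\ell_i-z$ and $F_t(y)=Ay+R_t$.

**Benefit.** The benefit function $B_{t,j}$ is known in period $t$. These functions are continuous and uniformly bounded, and $B_{t,j}(0)=0$. We assume that $B_{t,j}(u)+u^2/(2k_j)$ is concave on $[0,\bar w_j]$ for a constant $k_j>0$.

Let $\pi_{t,j}(p)$ be the maximum of $B_{t,j}(u)-pu$, and let $q_{t,j}(p)$ be the maximizer. The demand curve $q_{t,j}$ is then nonincreasing and $k_j$-Lipschitz, and

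$$B_{t,j}(u)-pu\le\pi_{t,j}(p)-\frac{(u-q_{t,j}(p))^2}{2k_j}. \tag{4}$$

Put $\kappa_i=\sum_{j\in i}k_j/s_i$, and let $\kappa$ be the diagonal matrix with these entries. **We assume throughout that $\bar\kappa=\max_i\kappa_i\le2$.**

The *surplus* of a plan is

$$S(w)=E\sum_t\delta^{t-1}\sum_j\big[B_{t,j}(w_{t,j})-p_{t,i(j)}w_{t,j}\big],$$

and $S^*$ is its supremum over plans. Heads grow at most linearly in $t$, so the sum converges. The *competitive plan* $w^c$ is the one in which every well takes its unit cost as given, so that $w_{t,j}=q_{t,j}(p_{t,i(j)})$. Lemma 1 shows that it exists and is unique.

Finally, define

$$M=\tfrac12I+\sum_{r\ge1}(aA)^r=\tfrac12(I+aA)(I-aA)^{-1},\qquad G=\text{spectral radius of }\kappa M. \tag{5}$$

The eigenvalues of $A$ lie in $[0,1]$, and so

$$\frac{\bar\kappa}2\le G\le\frac{\bar\kappa}{2}\cdot\frac{1+\sqrt\delta}{1-\sqrt\delta}.$$

In particular, the assumption $\bar\kappa\le2$ is automatic when $G\le1$.

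EXAMPLE. Take one closed cell with figures of the size used in [9] for the Pecos Basin, ignoring return flow. In dollars, feet and acre-feet, the demand slope is 3259, the cost per unit of lift is 0.035 and storage is 135,000. The interest rate is 10%. Then $\kappa\approx0.00084$ and $G\approx0.0177$. By Theorem 1, competition loses less than 0.031% of the optimal surplus. This holds for all demand and cost curves that are no steeper than these, whatever the pattern of droughts or of demand growth. In the other direction, a gain of 27% over the competitive surplus is possible in our model only if $G>0.85$.

## 3 Analysis

We begin with the competitive rule. Fix a period, the weather and a cell $i$, and let

$$\varphi(x,y)=x-y-\frac1{s_i}\sum_{j\in i}q_{t,j}\big(P_i(x,y)\big).$$

**Lemma 1.** *The function $\varphi$ is nondecreasing in $x$ and strictly decreasing in $y$. For each $x$ it has a unique zero $y^c(x)$, and $y^c$ is nondecreasing and 1-Lipschitz.*

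*Proof.* The last term subtracted is bounded and continuous. It is nondecreasing in each argument, with slope at most $\kappa_i/2\le1$. This gives the monotonicity of $\varphi$, and the existence, uniqueness and monotonicity of $y^c$. Since $x-y^c(x)$ equals that term evaluated at $(x,y^c(x))$, it is also nondecreasing. □

Next we describe the response of the aquifer to pumping. Write $\sum{}'$ for the operation $E\sum_t\delta^{t-1}\sum_j$, where a quantity indexed by cells is evaluated at $i(j)$. Let $\mathcal H$ be the Hilbert space of adapted processes $v=(v_{t,j})$, of either sign, with inner product and norm

$$[u,v]=\sum{}'\,u_{t,j}v_{t,j}/k_j,\qquad\|v\|^2=[v,v]<\infty .$$

For $v\in\mathcal H$, put $V_{t,i}=\sum_{j\in i}v_{t,j}/s_i$ and

$$h_t(v)=\tfrac12V_t+\sum_{r<t}A^{t-r}V_r,\qquad (Kv)_{t,j}=k_j\,h_{t,i(j)}(v). \tag{6}$$

Thus $[u,Kv]=\sum' u\,h(v)$. In a linear aquifer, $h(v)$ is the rise in unit costs caused by extra pumping $v$.

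**Lemma 2.** *For all $v\in\mathcal H$, we have $\|Kv\|^2\le G\,[v,Kv]$. Equivalently, $\|2K/G-I\|\le1$.*

*Proof.* Let $\xi_1=0$, $\eta_t=\xi_t+V_t$ and $\xi_{t+1}=A\eta_t$. Then $V=\eta-\xi$ and $h=(\eta+\xi)/2$.

Expand these processes in an orthonormal eigenbasis of $A$. Consider one coordinate, with eigenvalue $\alpha$, and put $\rho=a\alpha\in[0,1)$. For a scalar process write $|f|_\delta^2=E\sum_t\delta^{t-1}f_t^2$. Summing the recursion gives $|\eta|_\delta\le|V|_\delta/(1-\rho)<\infty$. Also $|\xi|_\delta\le\rho|\eta|_\delta$. Therefore

$$E\sum_t\delta^{t-1}V_th_t=\frac{|\eta|_\delta^2-|\xi|_\delta^2}{2}\ \ge\ \frac{1-\rho}{1+\rho}\cdot\frac{(|\eta|_\delta+|\xi|_\delta)^2}{2}\ \ge\ 2\,\frac{1-\rho}{1+\rho}\,|h|_\delta^2 .$$

The last coefficient is the corresponding eigenvalue of $M^{-1}$. Summing over coordinates,

$$[v,Kv]\ge E\sum_t\delta^{t-1}\langle h_t,M^{-1}h_t\rangle .$$

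The self-adjoint matrix $M^{1/2}\kappa M^{1/2}$ has largest eigenvalue $G$, so $\langle h_t,\kappa h_t\rangle\le G\langle h_t,M^{-1}h_t\rangle$. Since $\|Kv\|^2=E\sum_t\delta^{t-1}\langle h_t,\kappa h_t\rangle$, the inequality follows. The equivalence is seen by expanding $\|2Kv/G-v\|^2$. □

REMARK: Lemma 2 depends on the cost (2). Under (1), the term $V_t/2$ is absent from (6). Then, with one well, $n=A=1$ and $T=2$, the choice $v=(1,-1)$ gives $[v,Kv]<0$.

The next lemma compares two plans. The operator $D$ represents the part of the response that users take into account, and $D^*$ is its adjoint.

**Lemma 3.** *Let $D$ be a linear operator on $\mathcal H$ with $\|2D/G-I\|\le1$. Let $w$ and $z$ be plans, with unit costs $p$ and $p'$, such that $p-p'\le h(w-z)$ and*

$$w_{t,j}=q_{t,j}(b_{t,j}),\qquad\text{where } b_{t,j}=p_{t,i(j)}+(D^*w)_{t,j}/k_j .$$

*Then $S(z)\le(1+\lambda)S(w)$, where $\lambda=G^2/(1+2G)$.*

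*Proof.* Put $v=w-z$. Taking $u=0$ in (4) gives

$$S(w)=\sum{}'\pi(b)+[w,Dw]\ \ge\ \tfrac12\|w\|^2+[w,Dw]. \tag{7}$$

Taking $u=z_{t,j}$ in (4), and using $z\ge0$ and $p-p'\le h(v)$, gives

$$S(z)\le\sum{}'\pi(b)-\tfrac12\|v\|^2+[w,Dz]+[z,Kv]. \tag{8}$$

Hence

$$S(z)-S(w)\le[w,(K-D)v]-[v,Kv]-\tfrac12\|v\|^2 .$$

Write $K=\frac G2(I+Q)$ and $D=\frac G2(I+Q')$, where $\|Q\|,\|Q'\|\le1$. Let $\Lambda=\|v\|^2+\lambda\|w\|^2$. Subtracting $\lambda$ times (7) and collecting terms,

$$2\big(S(z)-(1+\lambda)S(w)\big)\le G[w-v,Qv]-G[w,Q'(v+\lambda w)]-(1+G)\Lambda .$$

By the Cauchy–Schwarz inequality, the first two terms total at most

$$G\big(\|v\|\,\|w-v\|+\|w\|\,\|v+\lambda w\|\big)\le G\sqrt\Lambda\,\sqrt{\|w-v\|^2+\lambda^{-1}\|v+\lambda w\|^2}.$$

The cross terms under the last root cancel, leaving $(1+1/\lambda)\Lambda=(1+G)^2\Lambda/G^2$. So the two terms total at most $(1+G)\Lambda$. □

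We can now prove Property (a). Note that $1/(1+\lambda)=1-(G/(1+G))^2$.

**Theorem 1.** *In the model of Section 2,*

(i) *the competitive plan satisfies*

$$S(w^c)\ \ge\ \Big[1-\Big(\frac G{1+G}\Big)^2\Big]S^*, \tag{9}$$

(ii) *for any linear aquifer, discount factor and slope bounds $k_j$, the supremum of $1-S(w^c)/S^*$ over horizons, capacities and benefit functions with $S^*>0$ equals $(G/(1+G))^2$.*

*Proof.* For (i), let $\tilde z$ be any plan, with unit costs $\tilde p$. We first improve it. Define a plan $z$, with heads $x',y'$ and unit costs $p'$, period by period through

$$z_{t,j}=\min\{\tilde z_{t,j},\ q_{t,j}(p'_{t,i(j)})\}.$$

In each cell this is one equation for $y'_{t,i}$, and it has a unique solution, as in Lemma 1. Since $z\le\tilde z$ and $F_t$ is nondecreasing, we have $p'\le\tilde p$. Also $z_{t,j}$ maximizes $B_{t,j}(u)-p'_{t,i(j)}u$ over $[0,\tilde z_{t,j}]$. Hence $S(z)\ge S(\tilde z)$.

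Let $x,y,p$ belong to $w=w^c$. We claim that $x'\ge x$ and $y'\ge y$. The initial heads agree. If $x'_t\ge x_t$, then in each cell

$$\varphi(x_{t,i},y'_{t,i})\le\varphi(x'_{t,i},y'_{t,i})\le0=\varphi(x_{t,i},y_{t,i}).$$

So $y'_t\ge y_t$, and therefore $x'_{t+1}\ge x_{t+1}$. This proves the claim.

Put $v=w-z$, $\xi=x'-x$ and $\eta=y'-y=\xi+V$. Since $\eta\ge0$, condition (3) gives $\xi_{t+1}\le A(\xi_t+V_t)$. By induction, $\xi_t\le\sum_{r<t}A^{t-r}V_r$. Since $\xi,\eta\ge0$, the Lipschitz property of $P_i$ gives

$$p_t-p'_t\le\tfrac12(\xi_t+\eta_t)=\xi_t+\tfrac12V_t\le h_t(v).$$

Lemma 3 with $D=0$ now yields $S(\tilde z)\le S(z)\le(1+\lambda)S(w^c)$, which proves (i).

For (ii), the Perron–Frobenius theorem gives a nonzero $\psi\ge0$ with $M\kappa\psi=G\psi$. Since $G>0$, we have $\langle\psi,\kappa\psi\rangle>0$. Take $T$ finite, and let

$$w_{t,j}=k_j\psi_{i(j)}\,a^{1-t},$$

with capacities large enough to allow this. Let $p$ be the resulting unit costs, and choose

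$$B_{t,j}(u)=\big(p_{t,i(j)}+w_{t,j}/k_j\big)u-u^2/(2k_j).$$

Then $w$ is the competitive plan, and $S(w)=\frac12\|w\|^2=\frac T2\langle\psi,\kappa\psi\rangle$. Moreover,

$$[w,Kw]=\sum_{t=1}^T\Big\langle\kappa\psi,\Big(\tfrac12I+\sum_{r=1}^{t-1}(aA)^r\Big)\kappa\psi\Big\rangle ,$$

so $[w,Kw]/\|w\|^2\to G$ as $T\to\infty$. For $\theta\in[0,1]$, direct calculation gives

$$S((1-\theta)w)-S(w)=\theta(1-\theta)[w,Kw]-\tfrac12\theta^2\|w\|^2 .$$

With $\theta=G/(1+2G)$, the right side divided by $S(w)$ tends to $\lambda$. □

The worst case is thus a demand that is spread according to the Perron vector and grows at about half the interest rate. This is consistent with the numerical finding of [4] that growing demand enlarges the gain from management.

## 4 Strategic Users

We now let users take account of their own influence, first in a linear aquifer. A *pattern of ownership* $\mathcal P$ is a family of disjoint nonempty sets of wells, called *owners*. Wells that belong to no owner are *price takers*. A plan is an (open-loop) *equilibrium* if

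- each price taker pumps $q_{t,j}(p_{t,i(j)})$, and
- no owner can raise the total surplus of its wells by changing its part of the plan, the other parts being fixed as functions of the weather.

The empty pattern gives the competitive plan, and a sole owner of all wells gives the optimum. We call $\mathcal P'$ a *consolidation* of $\mathcal P$ if each owner in $\mathcal P$ is contained in an owner in $\mathcal P'$.

In the next theorem, parts (i) and (ii) are Property (b), and parts (iii) and (iv) are Property (c).

**Theorem 2.** *In a linear aquifer,*

(i) *each pattern has exactly one equilibrium, up to null sets,*

(ii) *if $\mathcal P'$ is a consolidation of $\mathcal P$, then their equilibrium heads satisfy $x'_t\ge x_t$ and $y'_t\ge y_t$ for all $t$, almost surely,*

(iii) *inequality (9) holds with any equilibrium in place of $w^c$, and*

(iv) *if $N$ owners hold all the wells, then the equilibrium surplus is at least $S^*/N$, and no larger fraction depending only on $N$ is valid.*

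*Proof.* For an owner $O$, let $w^O$ be the part of $w$ belonging to $O$, and let $W^O$ be the corresponding falls in head. Unit costs are $p^0+h(w)$, where $p^0$ does not depend on the plan. So the payoff of $O$ is a separable concave function of $w^O$ minus $[w^O,Kw]$. By Lemma 2, the subtracted term is a convex quadratic in $w^O$. The first-order condition is therefore necessary and sufficient. Since $A$ is self-adjoint, it reads

$$w_{t,j}=q_{t,j}\big(p_{t,i(j)}+\sigma^O_{t,i(j)}\big)\ \ (j\in O),\qquad\sigma^O_t=\tfrac12W^O_t+\sum_{r\ge1}\delta^rA^rE_tW^O_{t+r}, \tag{10}$$

where terms beyond $T$ are zero. Note that $\sigma^O\ge0$.

To prove (i), we take as unknowns the $\sigma^O_t$ and the mid-period heads $m_t=(x_t+y_t)/2$, so that $p_t=\ell-m_t$. Consider the Banach space of adapted processes $X=(m,(\sigma^O)_{O\in\mathcal P})$ with norm $\sup_ta^t\|X_t\|_\infty$, where $\|\cdot\|_\infty$ is the essential supremum over outcomes and coordinates. Any $X$ induces the plan

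$$w_{t,j}=q_{t,j}(\ell_i-m_{t,i}+\sigma^O_{t,i}),\qquad i=i(j),\ j\in O,$$

with the $\sigma$ term omitted for price takers. Using this plan, put

$$Y_t=m_t-\tfrac12W_t,\qquad U^O_t=\sigma^O_t+\tfrac12W^O_t,$$

and define $\Psi(X)=(\hat m,(\hat\sigma^O))$ by

$$\hat m_t=\tfrac12\big(Y_t+AY_{t-1}+R_{t-1}\big),\qquad\hat\sigma^O_t=\tfrac12\big(U^O_t+\delta AE_tU^O_{t+1}\big).$$

Here $AY_0+R_0$ means $x_1$, and $U^O_{T+1}=0$ if $T$ is finite.

The fixed points of $\Psi$ correspond exactly to the equilibria. Indeed, $\hat m=m$ says that $m_t+W_t/2=A(m_{t-1}-W_{t-1}/2)+R_{t-1}$, which is the state equation. The equation $\hat\sigma^O=\sigma^O$ says that

$$\sigma^O_t-\tfrac12W^O_t=\delta AE_t\big(\sigma^O_{t+1}+\tfrac12W^O_{t+1}\big).$$

This is equivalent to the formula in (10), because the remainder after $r$ iterations is $O(\delta^ra^{-t-r})$, which tends to zero.

Since $\kappa_i\le2$, both $Y_t$ and $U^O_t$ are nondecreasing in every coordinate of $X_t$. Hence $\Psi$ preserves order.

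Now add a constant $c\ge0$ to every coordinate of $X_t$. Owned wells pump as before, and price takers pump no less. So $Y_t$ and $U_t^O$ increase by at most $c$. Together with monotonicity, this makes them 1-Lipschitz in the maximum norm (the argument is that of [7]).

The row sums of $A$ are at most 1, and $\delta/a=a$. It follows that $\Psi$ has Lipschitz constant at most $(1+a)/2<1$. As $\Psi(0)$ is bounded, $\Psi$ maps the space into itself, and Banach's fixed point theorem gives (i).

For (ii), let $(m',(\sigma'^{O'}))$ be the fixed point for $\mathcal P'$, with plan $w'$. Form a point $X$ for $\mathcal P$ by taking $m=m'$ and $\sigma^O=\sigma'^{O'}$, where $O'\supseteq O$. The plan induced by $X$ equals $w'$, except at wells that are price takers in $\mathcal P$ but owned in $\mathcal P'$. At those wells it is at least $w'$, since $\sigma'\ge0$. Hence $Y(X)\le y'$. Also, because $O\subseteq O'$ and $w'\ge0$,

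$$U^O(X)\le\sigma'^{O'}+\tfrac12W'^{O'}.$$

These two inequalities and the fixed point equations for $\mathcal P'$ give $\Psi(X)\le X$. The iterates of $\Psi$ from $X$ therefore decrease to the fixed point $X^*$. So $y=Y(X^*)\le Y(X)\le y'$, and $x\le x'$ follows from the state equation.

For (iii), let $\Pi_O$ be the orthogonal projection of $\mathcal H$ onto the coordinates of $O$, and put $D=\sum_O\Pi_OK\Pi_O$. The operator $2D/G-I$ is block diagonal. Its blocks are $\Pi_O(2K/G-I)\Pi_O$ for the owners and $-I$ for the price takers, so its norm is at most 1. We have $(D^*w)_{t,j}=k_j\sigma^O_{t,i(j)}$ for $j\in O$, and zero for price takers. By (10) and linearity, Lemma 3 applies with every plan $z$.

For (iv), let $z$ be any plan and put $v=w-z$. Since $w$, $z$ and $A$ are nonnegative, $[w,Dz]\le[w,Kz]$. So (8) gives

$$S(z)\le\sum{}'\pi(b)+[w,Kz]+[z,Kv]=\sum{}'\pi(b)+[w,Kw]-[v,Kv].$$

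The quadratic form $[u,Ku]$ is nonnegative, and hence convex. Therefore $[w,Kw]\le N\sum_O[w^O,Kw^O]=N[w,Dw]$. As $\pi\ge0$, the equality in (7) yields $S(z)\le NS(w)$.

To see that $1/N$ is best possible, take one cell with $s=A=1$, $R_t=0$ and $x_1=\ell$. Give each owner one well, with $k_j=1/N$ and $\bar w_j=N$. Divide $T=NL$ periods into $N$ blocks of length $L$. Let well $j$ pump $1/L$ per period in block $j$, and nothing otherwise. By (10), this plan $w$ is the equilibrium for

$$B_{t,j}(u)=(p_t+\sigma^{\{j\}}_t+w_{t,j}/k_j)u-u^2/(2k_j).$$

Let $\delta\to1$, and then $L\to\infty$. In block $j$ we have $p_t+\sigma_t^{\{j\}}\to j$, and $S(w)\to N/2$. If instead well $N$ pumps $N$ times as much and the others pump nothing, the surplus tends to $N^2-N^2/2=N^2/2$. □

Open-loop equilibrium leaves out the possibility that users react to one another, which is the strategic externality of [14, 16]. To cover it, return to the general model and let each well be a player. Players move simultaneously in each period, may randomize, and may condition on the whole history of weather and pumping. Put

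$$\bar W=\max_i\frac1{s_i}\sum_{j\in i}\bar w_j,\qquad H=\sum_{r\ge0}\delta^r\big(r+\tfrac12\big)=\frac{1+\delta}{2(1-\delta)^2}.$$

The following result is Property (d). It applies to all subgame-perfect equilibria, including feedback equilibria, but does not assert that they exist.

**Theorem 3.** *In the model of Section 2 with separately owned wells, the expected discounted payoff of well $j$ in any subgame-perfect equilibrium differs from its competitive payoff by at most $4\bar\kappa\bar WH^2\bar w_j$.*

*Proof.* In a cell $i$ with current head $x$, let $p^c(x)=P_i(x,y^c(x))$. By Lemma 1, this is 1-Lipschitz in $x$. Define the departures from competitive pumping by

$$e_j=w_j-q_{t,j}(p^c(x)),\qquad d_i=\frac1{s_i}\sum_{j\in i}|e_j| .$$

Let $\Delta\le\bar W$ be the supremum, over all cells and all histories, of the conditional expectation of $d_i$ under the equilibrium strategies.

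Fix a history and a well $j$, and consider two continuations. The first is the equilibrium. In the second, $j$ always chooses $e_j=0$ while the others keep their strategies. In both, each $d_i$ has conditional expectation at most $\Delta$ after every history.

Compare either continuation with the competitive path $(\tilde x,\tilde y)$ that starts from the same history and has the same weather. By Lemma 1 and (3),

$$|y_t-\tilde y_t|\le|x_t-\tilde x_t|+d_t,\qquad|x_{t+1}-\tilde x_{t+1}|\le A|y_t-\tilde y_t| .$$

So after $r$ periods, each coordinate of $E|x-\tilde x|$ is at most $r\Delta$.

The realized unit cost differs from $p^c(x)$ by at most $d_i/2$. The period payoff of $j$ is therefore within $\bar w_jd_i/2$ of $B_{t,j}(w_j)-p^c(x)w_j$. By (4), the latter is at most $\pi_{t,j}(p^c(x))-e_j^2/(2k_j)$, with equality when $e_j=0$. Also $\pi_{t,j}$ is $\bar w_j$-Lipschitz.

Let $J$, $J'$ and $J^c$ be the payoffs of $j$, discounted to the fixed history, in the two continuations and on the competitive path. Summing over periods, and using the equilibrium condition $J'\le J$, we obtain

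$$J^c-\bar w_jH\Delta\ \le\ J'\ \le\ J\ \le\ J^c+\bar w_jH\Delta-\frac{E\,e_j^2}{2k_j}, \tag{11}$$

where $e_j$ is the departure at the fixed history. Hence $E\,e_j^2\le4k_j\bar w_jH\Delta$. By the Cauchy–Schwarz inequality,

$$E\,d_i\le\frac{2\sqrt{H\Delta}}{s_i}\sum_{j\in i}\sqrt{k_j\bar w_j}\le2\sqrt{\bar\kappa\bar WH\Delta}.$$

Taking the supremum gives $\Delta\le4\bar\kappa\bar WH$, and (11) completes the proof. □

Suppose, for instance, that there is one cell, $T=\infty$, and competitive pumping always uses at least a fraction $\theta$ of total capacity. Then (7) gives $S(w^c)\ge\theta^2s\bar W^2/(2\kappa(1-\delta))$. So strategic behavior changes the surplus by a fraction of at most $8\kappa^2/(\theta^2(1-\delta)^3)$. For the figures in Section 2, this is below $0.8\%/\theta^2$.

Like $G^2$, this fraction is of second order in $\kappa$, but it carries an extra factor $1/(1-\delta)$. The next example, which uses the stick-and-carrot strategies of Abreu [1], shows that the factor is needed.

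EXAMPLE. Fix $\epsilon\in(0,1]$, and put $\nu=1-\delta$ and $\kappa=\epsilon\nu^2$. Take $T=\infty$ and one cell with $s=1$, $x_1=0$, $F_t(y)=\delta y$ and $\gamma(z)=-z$. There are two wells, each with $\bar w_j=1$, $k_j=\kappa/2$ and $B(u)=(u-u^2)/\kappa$. Heads $x_t$ stay in $[-2\delta/\nu,0]$, and all estimates below are uniform on this interval as $\nu\to0$.

Competitive pumping per well is $\frac12+O(\nu)$, and $y^c$ and $-p^c$ have slope $1+O(\nu^2)$. Summing a geometric series, the competitive payoff $J^c(x)$ has slope $1/(4\nu)+O(1)$.

Let $g=\epsilon/5$. In the *normal* phase each well chooses the departure $e_j=0$, and in the *punishment* phase it chooses $e_j=g$. The next phase is normal if both comply, and is punishment otherwise. The payoff from starting in the punishment phase is

$$J^c(x)-\frac{g^2}\kappa-\frac g{2\nu}+O(1).$$

A single deviation in the normal phase gains at most $O(1/\nu)-\delta g^2/\kappa$, which is negative for small $\nu$. A single deviation to departure $e$ in the punishment phase gains

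$$\frac{g^2-e^2}{\kappa}-\frac{\delta g^2}\kappa-\frac g{2\nu}+\frac{g-e}{4\nu}+O(1)=-\frac{\epsilon}{100\nu}-\Big(\frac{e^2}\kappa+\frac e{4\nu}\Big)+O(1).$$

The term in parentheses is at least $-\epsilon/64$, so this too is negative for small $\nu$. By the one-shot deviation principle, the strategies are subgame perfect.

If play starts in the punishment phase, each well loses asymptotically $\epsilon/(25\nu^2)$, which is $1/200$ of the bound in Theorem 3. Since $J^c\sim1/(4\epsilon\nu^3)$, the fraction lost is of order $\nu$, while $G^2$ is of order $\nu^2$. Thus (9) holds for every open-loop equilibrium of a linear aquifer, but not for every subgame-perfect one.

## 5 Other Problems of Shared Resource Use

Our bounds have relatives elsewhere in operations research. In a one-period commons with linear demand of slope $k$ and linear average cost of slope $c$, the textbook deadweight loss is a fraction $(kc/(1+kc))^2$ of the optimal surplus. Theorem 1 says that a stochastic, spatial and nonlinear aquifer is never worse than this market with $kc=G$.

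Comparing an equilibrium with an optimum through a variational inequality, as in (7) and (8), is a standard method for bounding the price of anarchy. See [6] for elastic demand, [15] for asymmetric costs, [18] for profit in static Cournot markets, and [12] for energy storage. Our operator $K$ is far from symmetric, because pumping affects the future but not the past. The exact constant comes from Lemma 2, and from the fact that each owner's part of $K$ satisfies the same inequality.

Over-extraction on a network has been proved through closed-form equilibria with symmetric users and special utilities, as in [8]. Theorem 2(ii) needs neither symmetry among users nor a formula for the equilibrium, and it covers partial mergers, such as the formation of a management district.

Finally, the only externality in our model is the cost of lift. When $G$ is small and users are price takers, Theorem 1 shows that a case for management must rest on something the model omits, such as damage to ecosystems, water quality or the failure of wells.
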